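# The Price of Two-Layer Execution Under Transient Impact and Regime Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brokers divide execution between a strategic layer, which fixes a schedule, and a tactical layer, which handles one child order at a time and can be learned as a bandit. Child orders move later prices, so low bandit regret need not mean good execution of the parent order. We determine what this architecture loses to stochastic control, for arbitrary feature dynamics and regime shifts. When impact is concave with exponent $\delta$ and has log-convex decay, a no-regret tactical layer with small child orders pays at most $(1+\delta)^{1+\delta}$ times the optimal cost, which is $1.84$ under the square-root law. When impact is linear, a linear toll on the rewards secures the share $\sin^2\theta$ of the optimal improvement over the schedule, where $\theta$ is the angle between past and future order flow in the impact norm. No model-free controller, layered or not, guarantees a better constant in either setting. For power-law decay with exponent $\beta$, the optimal share over long horizons is $\sin^2(\pi\beta/2)$, and it is attained by counting the broker's own footprint twice. A multi-task Gaussian process bandit attains both constants when rewards and change points are unknown.

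**Keywords:** optimal execution, transient impact, nonstationary bandits, competitive analysis, Helson–Szegő angle

## 1 Introduction

An execution algorithm usually makes two kinds of decision separately. A *strategic layer* spreads a parent order over time. A *tactical layer* then uses market features to time, place, and route each child order. The joint problem can be posed as one of stochastic control, but its solution requires a model of all the features and of their regimes. Cartea, Drissi, and Palmari (2025) avoid such a model by learning the tactical layer with a multi-task Gaussian process (MTGP) bandit. Their theory bounds regret against the best action in each time slice. Their market order experiment uses the benchmark that matters to the broker: an oracle who solves the control problem with the correct model.

The two benchmarks differ because child orders leave a footprint in prices. A bandit can choose the best action in every slice and still spoil the prices of all later slices. This raises two questions. How much does the two-layer architecture lose to the oracle? And could another model-free method, such as reinforcement learning on the whole problem, lose less? In this paper, we answer both in the worst case over markets, for the two usual measures of performance.

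The first measure is the total cost of the parent order. Suppose that the broker only sells, that impact is a power $\delta\in(0,1]$ of her decayed past volume, and that the decay is log-convex. Theorem 1 shows that a bandit rewarded for its own slice alone pays at most $(1+\delta)^{1+\delta}$ times the oracle's cost, up to its regret and a term that is negligible for small child orders. Over this class of markets, no model-free controller guarantees a smaller factor.

The second measure is the improvement over the schedule, which is the quantity that Cartea et al. (2025) report. Here, a bandit with zero regret can waste almost all of the available gain. For linear impact, Theorem 2 shows that a toll computed from past trades corrects this. The tolled layer secures the share $\sin^2\theta$ of the oracle's improvement, where the angle $\theta$ does not depend on the features or the regimes. This share is optimal for every impact model. Theorem 3 evaluates it for power-law decay. When impact decays as $t^{-1/2}$, the optimal share tends to one half as the horizon grows, and exact forecasts over any vanishing fraction of the horizon do not increase it.

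Finally, Theorem 4 gives an MTGP bandit that attains both constants when the rewards are unknown and change at unknown times.

**Literature review** Transient impact is modelled in Bouchaud et al. (2004), Gatheral (2010), Alfonsi et al. (2010), and Obizhaeva and Wang (2013). Abi Jaber and Neuman (2025) and Abi Jaber et al. (2025) solve execution problems with signals and with linear or concave transient impact, given the law of the signals. Lehalle et al. (2021) optimise tactics in a specified order book model, and Nutz and Voss (2026) derive rates for stochastic tracking. Closest in spirit, Baldacci et al. (2020) guide a myopic tactical layer with the shadow price of a schedule. To our knowledge, no earlier work bounds the loss of a model-free tactical layer relative to the oracle under transient impact.

Our first result builds on the analysis of selfish and online routing. For loads that never decay, the constant $(1+\delta)^{1+\delta}$ is known; see Farzad et al. (2008), and see Caragiannis (2008) and Huang and Kim (2015) for related lower bounds. We use their type of lower bound and the smoothness argument of Roughgarden (2015). The new ingredient is Proposition 1, which extends the constant to every log-convex decay without assuming that the cost is convex.

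For linear-quadratic systems, Goel and Hassibi (2023) and Sabag et al. (2022) obtain optimal competitive controllers from $H_\infty$ and Nehari problems. When rewards are linear and unconstrained, the upper bound of Theorem 2 is a problem of the same type. Theorem 2 covers arbitrary concave rewards and convex constraints with one linear toll, and it is optimal among all controllers. Goel et al. (2019) and Shi et al. (2020) treat strongly convex costs with finite memory, and Perakis (2007) bounds the inefficiency of equilibria with asymmetric linear costs. Our tools are the distance formula of Arveson (1975) and the angle of Helson and Szegő (1960). The learning step combines Kakade et al. (2005) with Foster and Rakhlin (2020).

Section 2 sets out the model and two examples. Section 3 studies total cost under concave impact, and Section 4 studies the improvement over the schedule under linear impact. Section 5 treats unknown rewards. Proofs are in the appendices.

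## 2 Layers and benchmarks for execution

Section 2.1 defines the control problem and its oracle. Sections 2.2 and 2.3 give two tactical problems that it covers.

### 2.1 Execution with a footprint

A broker trades over $T\ge2$ slices through $d$ channels, such as venues or assets. In slice $t$ she observes features $\mathbf x_t$ and a nonempty compact menu $\mathcal U_t\subset\mathbb R^d$. She then chooses a flow $u_t\in\mathcal U_t$, whose positive entries are sales. The cost of the parent order is

$$C(u)=\sum_{t=1}^T b_t(u_t)+I(u). \tag{1}$$

The continuous *local cost* $b_t$ collects spreads, fees, forecast price moves, and penalties for leaving the schedule. The *impact cost* $I$ links the slices. We omit unpredictable price moves, which have mean zero under every non-anticipating strategy.

A *market* is a sequence $(\mathbf x_t,\mathcal U_t,b_t)_{t\le T}$. It is exogenous, and its law is arbitrary. A *controller* chooses $u_t$ from the market up to time $t$, possibly at random, and may know $I$ and the schedule. The *oracle* is the best controller for the true law. A controller is *model-free* if it does not depend on the law. Until Section 5, the broker observes $b_t$ before she acts in slice $t$.

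Our performance guarantees hold in each market against every feasible sequence $v$, so they hold against the oracle under every law. Our impossibility results use deterministic markets, in which the best feasible sequence is the oracle's strategy.

### 2.2 Example one: child order routing

The schedule fixes the size of each child order, and the tactical layer chooses where to send it. The menu consists of the available venues, or of all splits among them. Local costs and availability vary with the regime. Each venue recovers gradually from the volume that it receives.

### 2.3 Example two: timing with signals

Let $d=1$, let the trading window have unit length, and let $\rho$ be the schedule. The control problem in Appendix C of Cartea et al. (2025) has temporary impact $\kappa$, a tracking penalty $\phi$, and a terminal inventory penalty $\Phi$. In discrete time, its cost is

$$-\sum_t\alpha_tu_t+T\sum_t\big(\kappa u_t^2+\phi(u_t-\rho_t)^2\big)+\Phi\Big(\sum_t(u_t-\rho_t)\Big)^2,$$

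where $\alpha_t$ is the current price minus the forecast terminal price. This has the form (1), with the quadratic terms in $I$ and the remaining terms in $b_t$. Transient impact adds another quadratic term to $I$.

## 3 Total cost under concave impact

In this section, the tactical layer is rewarded only for the child order in front of it.

**Assumption 1.** *Menus lie in $[0,\infty)^d$ and local costs are nonnegative. For some $\delta\in(0,1]$,*

$$I(u)=\sum_{t=1}^T\sum_{i=1}^d u_t^i\,(J_t^i)^\delta,\qquad J_t^i=\sum_{s=1}^t g^i_{t-s}u^i_s. \tag{2}$$

*Each decay kernel $g^i$ is positive, nonincreasing, and log-convex, i.e., $g^i_{j+1}/g^i_j$ is nondecreasing in $j$.*

Exponential decay, power-law decay, permanent impact, and their sums are log-convex. The square-root law is the case $\delta=1/2$. Write $p=1+\delta$.

Given the earlier flows, the cost of sending $y$ in slice $t$ is

$$c_t(y)=b_t(y)+\sum_i y^i\Big(g_0^iy^i+\sum_{s<t}g^i_{t-s}u^i_s\Big)^\delta. \tag{3}$$

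This cost depends only on the prices currently on offer, so a layer that minimises it needs no decay kernel. The bandit regret is

$$R(T)=\sum_{t=1}^T\Big(c_t(u_t)-\min_{y\in\mathcal U_t}c_t(y)\Big). \tag{4}$$

Finally, let $\iota(v)=\sum_{t,i}(g_0^i)^\delta(v_t^i)^p$ be the impact cost that the child orders of $v$ would incur if each were executed alone.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) In every market, for every feasible $u$ with regret $R(T)$ and every feasible $v$,*

$$C(u)\le p^p\,C(v)+p\,R(T)+p\,\iota(v). \tag{5}$$

*(ii) For every $\eta>0$, there are $d$, $T$, and a finite family of routing markets with unit child orders and $g^i\equiv1$ that has the following property. For every controller, some market in the family has a feasible $v$ such that*

$$\mathbb E[C(u)]\ge(p^p-\eta)\,C(v)\qquad\text{and}\qquad\iota(v)\le\eta\,C(v).$$

The proof is in Appendix B.2. The term $\iota(v)$ never exceeds $I(v)$. For equal child orders, fixed $d$, and decay of order $j^{-\beta}$ with $\beta<1$, the ratio $\iota(v)/I(v)$ is $O(T^{-\delta(1-\beta)})$. Thus, a no-regret layer is asymptotically within a factor $(3/2)^{3/2}<1.84$ of the oracle under the square-root law.

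By continuity, part (ii) also holds for exponential and power-law kernels that decay slowly enough. It shows that $p^p$ is optimal over the class of kernels; a particular kernel may admit a smaller constant.

The proof of part (i) rests on the next inequality. Its left-hand side is the cost of trading $v$ at the prices left by $u$.

**Proposition 1.** *Let $g$ be positive, nonincreasing, and log-convex, and let $\delta\in(0,1]$. For $u,v\in[0,\infty)^T$, set $J_t=\sum_{s\le t}g_{t-s}u_s$ and $K_t=\sum_{s\le t}g_{t-s}v_s$. Then*

$$\sum_t v_tJ_t^\delta\le\sum_t v_tK_t^\delta+\delta\sum_t u_tJ_t^\delta. \tag{6}$$

The proof is in Appendix B.1.

## 4 Improvement over the schedule under linear impact

A bound on total cost does not say whether the tactical layer adds value to the schedule. Section 4.1 introduces a layer that does, Section 4.2 shows that it is optimal, and Section 4.3 makes it explicit for power-law decay.

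### 4.1 The tolled tactical layer

The strategic layer supplies default flows $\rho_t$ and nonzero subspaces $E_t\subset\mathbb R^d$ of permitted deviations. If each child order must be completed within its slice, $E_t$ consists of vectors whose entries sum to zero. In Example two, $E_t=\mathbb R$. Write $E=E_1\times\dots\times E_T$.

**Assumption 2.** *The impact cost is $I(u)=\langle u,\boldsymbol Su\rangle$, where $\boldsymbol S$ is symmetric and positive definite on $E$. The menus are $\mathcal U_t=\rho_t+\mathcal W_t$, where $\mathcal W_t\subset E_t$ is convex and contains $0$. Local costs are convex and may have either sign.*

The matrix $\boldsymbol S$ may include cross-impact, time-varying depth, and inventory penalties. For $v,w\in E$, write $\langle v,w\rangle_S=\langle v,\boldsymbol Sw\rangle$ and $\|w\|^2=\langle w,w\rangle_S$. The *improvement* from a deviation $w$ is

$$V(w)=C(\rho)-C(\rho+w)=\sum_t r_t(w_t)-\|w\|^2, \tag{7}$$

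where $r_t(y)=b_t(\rho_t)-b_t(\rho_t+y)-2\langle(\boldsymbol S\rho)_t,y\rangle$. The function $r_t$ is concave, vanishes at $0$, and is known in slice $t$. The vector $2\boldsymbol S\rho$ is the shadow price of the schedule.

Let $V^\star$ be the maximum of $V$ over feasible deviations. Given $\boldsymbol S$, $\rho$, and $E$, a controller *secures the share* $c$ if $\mathbb E[V(w)]\ge cV^\star$ in every market that satisfies Assumption 2.

A *toll with share* $c\in(0,1]$ is a block lower triangular matrix $\boldsymbol H$ such that

$$\langle w-v,\boldsymbol Hw\rangle\ge\|w\|^2-\|v\|^2/c\qquad\text{for all }v,w\in E. \tag{8}$$

The *tolled layer* takes the price $(\boldsymbol Hw)_t=\sum_{s\le t}\boldsymbol H_{ts}w_s$ as given and chooses

$$w_t\in\arg\max_{y\in\mathcal W_t}\ \big\{r_t(y)-\langle(\boldsymbol Hw)_t,y\rangle\big\}. \tag{9}$$

The price includes the current trade, so (9) is a fixed-point condition within one slice. It has a unique solution. The rule uses no forecast of later menus or local costs.

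### 4.2 The optimal share

For an integer $0\le h\le T-2$, define $\theta_h\in(0,\pi/2]$ by

$$\cos\theta_h=\max_\tau\ \max\Big\{\langle v,w\rangle_S:\ \|v\|=\|w\|=1,\ \ v_t=0\text{ for }t>\tau,\ \ w_t=0\text{ for }t\le\tau+h\Big\}, \tag{10}$$

where $v,w\in E$ and $1\le\tau<T-h$. Then $\theta=\theta_0$ is the smallest angle between past and future order flow.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) If $\boldsymbol H$ is a toll with share $c$, then the layer (9) satisfies $V(w)\ge cV^\star$ in every market.*

*(ii) A toll with share $\sin^2\theta$ exists.*

*(iii) No controller secures a share above $\sin^2\theta$. No controller that sees the market $h$ slices ahead secures a share above $\sin^2\theta_h$.*

The proof is in Appendix B.3. The optimal toll solves a matrix approximation problem once, before trading starts. Part (iii) uses two markets with affine local costs that differ only in the sign of the signal after a regime shift. The deviations in these markets can be arbitrarily small. Hence the bound also applies to a broker who only sells, provided that the entries of $\rho$ are positive.

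The theorem also limits the value of foresight in the control problem itself.

**Corollary 1.** *Under every law of the market, the oracle's expected improvement is at least $\sin^2\theta\;\mathbb E[V^\star]$. Equality holds for some law with $\mathbb E[V^\star]>0$.*

Appendix C computes the share in two benchmark models. For the order book of Obizhaeva and Wang (2013), in which $\boldsymbol S_{ts}$ is proportional to $a^{|t-s|}$, it is $1-a^2$. For Example two with $T$ even, it is

$$\frac{4(1+\lambda)}{(2+\lambda)^2},\qquad\lambda=\frac{\Phi}{\kappa+\phi}.$$

This tends to zero as the terminal penalty becomes a hard constraint. In that limit, moving volume across the day profitably requires a model, which is a reason to leave this decision to the strategic layer.

The next result identifies the stationary impact models whose share survives at long horizons. It follows at once from Theorem 2 and Proposition 3 in Appendix A.

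**Corollary 2.** *Let $E_t=\mathbb R$ and $\boldsymbol S_{ts}=\int_{-\pi}^{\pi}e^{i(t-s)\omega}\sigma(\omega)\,d\omega$, where $\sigma\ge0$ is even, integrable, and not almost everywhere zero. The optimal share is bounded away from zero uniformly in $T$ if and only if $\sigma$ satisfies the Muckenhoupt condition*

$$\sup_{\text{arcs }A}\ \frac1{|A|^2}\int_A\sigma\int_A\frac1\sigma<\infty. \tag{11}$$

### 4.3 Power-law decay

Fix $\beta\in(0,1)$ and a symmetric positive definite cross-impact matrix $\boldsymbol\Lambda$. We use the fractional kernel

$$g_j=\frac{\Gamma(j+1-\beta)}{\Gamma(1-\beta)\,j!}\sim\frac{j^{-\beta}}{\Gamma(1-\beta)},\qquad\sum_{j\ge0}g_jz^j=(1-z)^{\beta-1}.$$

Let $\boldsymbol G$ be block lower triangular with $\boldsymbol G_{ts}=g_{t-s}\boldsymbol\Lambda$, and let $\boldsymbol S=(\boldsymbol G+\boldsymbol G^\top)/2$. Assume that $E_t$ is the same subspace in every slice.

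**Theorem 3.** *In this model, the following hold.*

*(i) For every $T$ and $m>1$, the matrix $m\boldsymbol G$ is a toll with share $4(m-1)m^{-2}\sin^2(\pi\beta/2)$. In particular, the rule*

$$w_t=\arg\max_{y\in\mathcal W_t}\ \Big\{r_t(y)-\langle y,\boldsymbol\Lambda y\rangle-2\Big\langle y,\sum_{s<t}g_{t-s}\boldsymbol\Lambda w_s\Big\rangle\Big\} \tag{12}$$

*secures the share $\sin^2(\pi\beta/2)$.*

*(ii) If $h=o(T)$, then $\sin^2\theta_h\to\sin^2(\pi\beta/2)$ as $T\to\infty$. Thus, (12) is asymptotically optimal even among controllers that see $h$ slices ahead.*

*(iii) There are routing markets with two venues in which the layer with zero regret in (4) has $V(w)=O(T^{\beta-1})\,V^\star$.*

The proof is in Appendix B.4. Apart from the shadow price of the schedule, the rule (12) differs from own-slice optimisation only in the factor $2$. The child order pays for the inherited footprint once, and the second charge stands in for the cost that it imposes on later orders.

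For linear unconstrained rewards, (12) holds the footprint at half the signal. This rule is familiar for constant signals and exponential decay (see Hey et al. (2023)); Theorem 3 shows that under power-law decay it is asymptotically minimax for arbitrary signals. Part (i) also covers errors in the scale of the toll. For example, a toll that is twice too large retains three quarters of the guarantee.

## 5 Learning in regime-switching markets

We now return to the bandit feedback of Cartea et al. (2025).

**Assumption 3.** *There are $N$ actions. In slice $t$, action $a$ sends a known flow $u_t(a)$ at the unknown local cost $-f_t(a,\mathbf x_t)$. The broker observes $f_t(a_t,\mathbf x_t)$ plus independent $\mathcal N(0,1)$ noise. The sequence $(f_t)$ has at most $\ell$ regimes. Each $f_t$ satisfies $|f_t|\le1$ and has norm at most $B$ in the reproducing kernel Hilbert space of a known MTGP kernel $k$.*

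Let $\gamma_T$ be the supremum of $\frac12\log\det(\boldsymbol I+\boldsymbol K)$ over Gram matrices $\boldsymbol K$ of $k$ on $T$ inputs. For $T\ge3$, set

$$\mathcal K_T=\ell\,(B^2/2+\gamma_T+\log T),\qquad\varepsilon=\tfrac32\sqrt{\mathcal K_T/(NT)}.$$

The algorithm uses a working prior under which the reward is drawn from $\mathcal{GP}(0,k)$ and is redrawn after each slice with probability $1/T$. The true change points need not follow this prior. Let $F$ be the standard normal distribution function.

**Algorithm 1** (MTGP bandit with charges). In each slice $t$:

1. Observe $\mathbf x_t$ and compute a charge $z_t(a)$ for each action, as specified in Theorem 4.
2. Let $P_t(a)$ be the posterior predictive probability that action $a$ yields a positive observation. Let $\hat f_t(a)$ be $F^{-1}(P_t(a))$ clipped to $[-1,1]$.
3. Set $s_t(a)=\hat f_t(a)-z_t(a)$ and $\pi_t(a)=\varepsilon/(\mu_t-s_t(a))$, where $\mu_t>\max_as_t(a)$ makes $\pi_t$ a probability vector.
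4. Draw $a_t$ from $\pi_t$, trade, and update the posterior.

**Theorem 4.** *Let Assumption 3 hold, and fix a market.*

*(i) Under Assumption 1, let $z_t(a)$ be the impact term of (3) at $y=u_t(a)$. Then, for the flows $v$ of every action sequence,*

$$\mathbb E[C(u)]\le p^p\,C(v)+p\,\iota(v)+6p\sqrt{NT\mathcal K_T}.$$

*(ii) Let $I$ be as in Assumption 2. Suppose that $w_t(a)=u_t(a)-\rho_t\in E_t$ for all $a$, and that a default action has $w_t(a)=0$. Let $\boldsymbol H$ be a toll with share $c$, and set*

$$z_t(a)=\Big\langle w_t(a),\ 2(\boldsymbol S\rho)_t+\sum_{s<t}\boldsymbol H_{ts}w_s\Big\rangle,\qquad\bar\iota=\sum_t\max_a\,\langle w_t(a),\boldsymbol S_{tt}w_t(a)\rangle.$$

*Then the improvement over the default actions satisfies*

$$\mathbb E[V(w)]\ge c\,V^\star-6\sqrt{NT\mathcal K_T}-8\,\bar\iota/c.$$

The proof is in Appendix B.5. No condition is placed on the size or spacing of the regime changes. To see the orders of magnitude, take bounded flows and scale $\boldsymbol\Lambda$ in Section 4.3 by $T^{\beta-1}$, so that impact and local costs are both of order $T$. With $\boldsymbol H=2\boldsymbol G$, part (ii) gives

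$$\frac{\mathbb E[V(w)]}T\ge\sin^2\Big(\frac{\pi\beta}2\Big)\frac{V^\star}T-O\Big(\sqrt{N\mathcal K_T/T}+T^{\beta-1}\Big).$$

## 6 Conclusion

Among model-free methods, the division of execution into two layers loses nothing in the worst case, in the two settings studied here. For total cost, the usual own-slice reward is already optimal over the class of log-convex kernels. For the improvement over the schedule, the reward needs a toll, and the optimal share is $\sin^2\theta$.

These results take the features as exogenous, and the toll requires an impact model. Two questions remain open: the optimal cost ratio for a fixed power-law kernel, and the optimal share under concave impact.

## A Preliminary results

The first result is the finite-dimensional form of the distance formula of Arveson (1975).

**Proposition 2.** *Let $\boldsymbol U$ be a real square matrix with $T\times T$ blocks and square diagonal blocks. Let $\boldsymbol P_\tau$ be the orthogonal projection on the first $\tau$ blocks. Then*

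$$\min_{\boldsymbol X\text{ block lower triangular}}\|\boldsymbol U-\boldsymbol X\|_{\rm op}=\max_\tau\|\boldsymbol P_\tau\boldsymbol U(\boldsymbol I-\boldsymbol P_\tau)\|_{\rm op}.$$

The second combines Helson and Szegő (1960) with Hunt et al. (1973). We use it only for Corollary 2.

**Proposition 3.** *Let $\sigma\ge0$ be integrable on the circle and not almost everywhere zero. The spans of $\{e^{ij\omega}:j\le0\}$ and $\{e^{ij\omega}:j\ge1\}$ are at a positive angle in $L^2(\sigma)$ if and only if (11) holds.*

The last is due to Kaluza (1928).

**Lemma 1.** *Let $g$ be positive, nonincreasing, and log-convex. Define $q_1,q_2,\dots$ by $g_n=\sum_{j=1}^nq_jg_{n-j}$ for $n\ge1$. Then $q_j\ge0$ and $\sum_jq_j\le1$.*

*Proof.* We have $q_1=g_1/g_0>0$. The defining relations at $n$ and $n+1$ give

$$g_0q_{n+1}=\sum_{j=1}^nq_jg_{n-j}\Big(\frac{g_{n+1}}{g_n}-\frac{g_{n+1-j}}{g_{n-j}}\Big),$$

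which is nonnegative by induction and log-convexity. Monotonicity then gives $g_n\ge g_n\sum_{j\le n}q_j$. □

## B Proofs

### B.1 Proof of Proposition 1

By continuity, we may assume that $u$ and $v$ have positive entries.

**Step 1: a jointly convex function.** On $[0,\infty)^2$, define

$$D(J,K)=\frac{K^p}p-KJ^\delta+\frac{\delta J^p}p.$$

Young's inequality gives $D\ge0$, and $D(0,0)=0$. In the open quadrant,

$$\partial_KD=K^\delta-J^\delta,\qquad\partial_JD=\delta J^\delta-\delta KJ^{\delta-1}\le\delta J^\delta. \tag{13}$$

Moreover, $\partial_{KK}D>0$. With $x=K/J$, the determinant of the Hessian is

$$\delta^2J^{2\delta-2}\Big(x^{\delta-1}\big(\delta+(1-\delta)x\big)-1\Big).$$

It is nonnegative because $\delta+(1-\delta)x\ge x^{1-\delta}$. Hence $D$ is convex on the open quadrant and, by continuity, on the closed one. This is a case of the joint convexity of Bregman distances in Bauschke and Borwein (2001).

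**Step 2: a renewal equation.** With $q$ from Lemma 1,

$$J_t-g_0u_t=\sum_{n=1}^{t-1}\sum_{j=1}^nq_jg_{n-j}u_{t-n}=\sum_{j=1}^{t-1}q_jJ_{t-j},$$

and the same identity holds for $K$ and $v$.

**Step 3: Jensen's inequality.** This step is a two-variable discrete analogue of the inequality of Córdoba and Córdoba (2003). Write $D_t=D(J_t,K_t)$, and evaluate the derivatives at $(J_t,K_t)$. Then

$$D_t-g_0\,(u_t\,\partial_JD+v_t\,\partial_KD)\le D(J_t-g_0u_t,\,K_t-g_0v_t)\le\sum_{j=1}^{t-1}q_jD_{t-j}.$$

The first inequality is the tangent inequality. The second follows from Step 2 and Jensen's inequality, with the remaining weight $1-\sum_{j<t}q_j$ placed at the origin.

Sum over $t$. Since $D\ge0$ and $\sum_jq_j\le1$, the right-hand sides add up to at most $\sum_tD_t$. Hence $\sum_t(u_t\,\partial_JD+v_t\,\partial_KD)\ge0$. Substituting (13) and using $u_t\ge0$ gives (6). □

### B.2 Proof of Theorem 1

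**Proof of (i).** By (2) and (3), $\sum_tc_t(u_t)=C(u)$. Let $J$ be the footprint of $u$. The map $z\mapsto z^\delta$ is increasing and subadditive, so

$$c_t(v_t)\le b_t(v_t)+\sum_iv_t^i(J_t^i)^\delta+\sum_i(g_0^i)^\delta(v_t^i)^p.$$

Together with (4), this yields

$$C(u)\le\sum_tb_t(v_t)+\sum_{t,i}v_t^i(J_t^i)^\delta+\iota(v)+R(T). \tag{14}$$

Apply Proposition 1 in each channel, with $pv$ in place of $v$, to obtain

$$p\sum_{t,i}v_t^i(J_t^i)^\delta\le p^pI(v)+\delta I(u).$$

Multiply (14) by $p$, substitute this bound, and use $p-\delta=1$:

$$p\sum_tb_t(u_t)+I(u)\le p\sum_tb_t(v_t)+p^pI(v)+p\,\iota(v)+p\,R(T).$$

Local costs are nonnegative and $1\le p\le p^p$, so (5) follows.

**Proof of (ii).** Set $b_t=0$ and $g^i\equiv1$, and fix an integer $n$. The market passes through regimes $j=d,d-1,\dots,1$, in this order. Regime $j$ lasts $n_j=\lceil nj^{-1/p}\rceil$ slices. In each of them, one share may be split freely among the venues $\zeta(1),\dots,\zeta(j)$, where $\zeta$ is a permutation. There is one market for each $\zeta$.

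Let $v$ send all the volume of regime $j$ to venue $\zeta(j)$, and write $\mathcal H_d=\sum_{j\le d}1/j$. For fixed $d$, as $n\to\infty$,

$$C(v)=\sum_{j=1}^d\sum_{m=1}^{n_j}m^\delta=(1+o(1))\,\frac{n^p}p\,\mathcal H_d,\qquad\iota(v)=\sum_jn_j=o(n^p).$$

Neither quantity depends on $\zeta$.

Now draw $\zeta$ uniformly and fix a controller. Let $Q_j$ be the total volume that it sends to venue $\zeta(j)$. Given the history in regime $i\ge j$, this venue is uniform among the $i$ open ones. Therefore

$$\mathbb E[Q_j]=\sum_{i=j}^d\frac{n_i}i\ge n\int_j^dx^{-1-1/p}\,dx=np\,j^{-1/p}\big(1-(j/d)^{1/p}\big).$$

The cost incurred at this venue is an upper Riemann sum of $\int_0^{Q_j}z^\delta dz$, so it is at least $Q_j^p/p$. Use Jensen's inequality, the bound $(1-x)^p\ge1-px$, and $\sum_{j\le d}j^{1/p-1}\le p\,d^{1/p}$ to obtain

$$\mathbb E[C(u)]\ge\frac{n^p}p\,p^p\sum_{j=1}^d\frac{1-p(j/d)^{1/p}}j\ge\frac{n^p}p\,p^p\,(\mathcal H_d-p^2).$$

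The expected cost is at least this large for some $\zeta$. Choose $d$ large, and then $n$ large. □

### B.3 Proof of Theorem 2 and Corollary 1

**Proof of (i).** Fix the past deviations. Map $y'\in\mathcal W_t$ to the set of maximisers in (9) when the price is $\sum_{s<t}\boldsymbol H_{ts}w_s+\boldsymbol H_{tt}y'$. This map has a closed graph and nonempty convex values, so Kakutani's theorem gives a solution of (9).

If $y$ and $y'$ are two solutions, adding their optimality inequalities gives $\langle y-y',\boldsymbol H_{tt}(y-y')\rangle\le0$. Then (8) with $v=0$ forces $y=y'$.

Let $v$ be feasible. Then $cv_t\in\mathcal W_t$, and $r_t(cv_t)\ge c\,r_t(v_t)$ by concavity. Compare $w_t$ with $cv_t$ in (9), sum over $t$, and apply (8):

$$\sum_tr_t(w_t)\ge c\sum_tr_t(v_t)+\langle w-cv,\boldsymbol Hw\rangle\ge c\sum_tr_t(v_t)+\|w\|^2-c\|v\|^2.$$

By (7), this is $V(w)\ge cV(v)$.

**Proof of (ii).** Choose an orthonormal basis of each $E_t$, and regard all matrices as acting on $E$. Cholesky factorisation in the two orders gives invertible lower triangular matrices $\boldsymbol L$ and $\boldsymbol M$ with

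$$\boldsymbol S=\boldsymbol L^\top\boldsymbol L=\boldsymbol M\boldsymbol M^\top.$$

Thus, $\|w\|=|\boldsymbol Lw|=|\boldsymbol M^\top w|$, where $|\cdot|$ is the Euclidean norm. Set $\boldsymbol U=\boldsymbol M^{-1}\boldsymbol S\boldsymbol L^{-1}$.

Let $y$ be supported on the slices up to $\tau$, and let $z$ be supported after $\tau$. By triangularity, $\boldsymbol M^{-\top}y$ is supported up to $\tau$ and $\boldsymbol L^{-1}z$ is supported after $\tau$. Their impact norms are $|y|$ and $|z|$. Hence

$$\langle y,\boldsymbol Uz\rangle=\langle\boldsymbol M^{-\top}y,\boldsymbol L^{-1}z\rangle_S\le\cos\theta\,|y|\,|z|.$$

Proposition 2 provides a block lower triangular $\boldsymbol X$ with $\|\boldsymbol X-\boldsymbol U\|_{\rm op}\le\cos\theta$. Define

$$c=\sin^2\theta,\qquad\boldsymbol H=\frac2c\,\boldsymbol M\boldsymbol X\boldsymbol L,\qquad\boldsymbol A=\boldsymbol S^{-1}\boldsymbol M\boldsymbol X\boldsymbol L.$$

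The matrix $\boldsymbol H$ is block lower triangular. Since $\boldsymbol M^\top\boldsymbol A=\boldsymbol X\boldsymbol L$ and $\boldsymbol M^\top=\boldsymbol U\boldsymbol L$,

$$\|\boldsymbol Aw-w\|=|(\boldsymbol X-\boldsymbol U)\boldsymbol Lw|\le\cos\theta\,\|w\|.$$

Squaring gives $2\langle w,\boldsymbol Aw\rangle_S\ge\|\boldsymbol Aw\|^2+c\|w\|^2$. Also, $2\langle v,\boldsymbol Aw\rangle_S\le\|\boldsymbol Aw\|^2+\|v\|^2$. Subtract the second inequality from the first and divide by $c$ to obtain (8).

**Proof of (iii).** Write $c=\sin^2\theta_h$. By (10) and a change of sign, there are $\tau$ and unit vectors $w^-$, supported up to $\tau$, and $w^+$, supported after $\tau+h$, with $\langle w^-,w^+\rangle_S=-\cos\theta_h$.

For $\eta>0$, define two markets, indexed by a sign. In both, $\mathcal W_t=\{0\}$ for $\tau<t\le\tau+h$, and $\mathcal W_t$ is a fixed closed ball of $E_t$ centred at $0$ otherwise. The rewards are

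$$r_t(y)=0\ \text{ for }t\le\tau+h,\qquad r_t(y)=\pm2\eta\,\langle(\boldsymbol Sw^+)_t,y\rangle\ \text{ for }t>\tau+h.$$

These rewards arise from affine local costs.

Run a controller in both markets with the same randomness. Up to time $\tau$ it cannot distinguish them, so it makes the same deviations $y$. Let $z_+$ and $z_-$ be its later deviations. By the parallelogram law, its two improvements satisfy

$$\begin{aligned}V_++V_-&=2\eta\,\langle w^+,z_+-z_-\rangle_S-\|y+z_+\|^2-\|y+z_-\|^2\\&\le2\eta\,\|z_+-z_-\|-\tfrac12\|z_+-z_-\|^2\ \le\ 2\eta^2.\end{aligned}$$

So its expected improvement is at most $\eta^2$ in one of the markets.

Next, consider $v=\pm(\eta/c)(w^++\cos\theta_h\,w^-)$, which is feasible for small $\eta$. It has $\|v\|^2=\eta^2/c$ and earns the reward $2\eta^2/c$. Hence $V^\star\ge\eta^2/c$ in both markets, which proves (iii).

**Proof of Corollary 1.** The oracle does at least as well as the tolled layer, which gives the inequality. For equality, take $h=0$ and choose between the two markets above with a fair coin. The oracle then earns at most $\eta^2$, while $\mathbb E[V^\star]\ge\eta^2/\sin^2\theta$. □

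### B.4 Proof of Theorem 3

Write $s_\beta=\sin(\pi\beta/2)$.

**Proof of (i).** For $0<x<1$, let $\psi_x(\omega)=(1-xe^{i\omega})^{\beta-1}$. Its argument is at most $(1-\beta)\pi/2$ in absolute value, so

$$\operatorname{Re}\psi_x\ge s_\beta|\psi_x|\ge s_\beta2^{\beta-1}.$$

With $\hat w(\omega)=\sum_tw_te^{it\omega}$, Parseval's identity gives

$$\sum_{s\le t}x^{t-s}g_{t-s}\langle v_t,\boldsymbol\Lambda w_s\rangle=\frac1{2\pi}\int_{-\pi}^\pi\psi_x\;\hat v^*\boldsymbol\Lambda\hat w\;d\omega.$$

When $v=w$, the left-hand side is real, so we may replace $\psi_x$ by its real part. Apply the Cauchy–Schwarz inequality with weight $|\psi_x|$, and let $x\to1$. We find that $\boldsymbol S$ is positive definite and that

$$|\langle v,\boldsymbol Gw\rangle|\le\|v\|\,\|w\|/s_\beta.$$

Since $\langle w,\boldsymbol Gw\rangle=\|w\|^2$, it follows that

$$\langle w-v,m\boldsymbol Gw\rangle\ge m\|w\|^2-\frac m{s_\beta}\|v\|\,\|w\|\ge\|w\|^2-\frac{m^2}{4(m-1)s_\beta^2}\,\|v\|^2.$$

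This is (8). For $m=2$, condition (9) is the optimality condition of the concave problem (12), because $g_0=1$.

**Proof of (ii).** Part (i) and Theorem 2 give $\sin^2\theta_h\ge\sin^2\theta\ge s_\beta^2$. For the reverse inequality, we use the power functions that are classical in the study of singular integrals with power weights; see Gohberg and Krupnik (1992).

Fix $b>0$ and a nonzero $\mathbf e\in E_1$. Let $\varphi(s)=s^{\beta/2-1}$ on $[e^{-b},1]$ and $\varphi=0$ elsewhere. With $n=\lfloor T/2\rfloor$, set

$$w^+_{n+j}=w^-_{n+1-j}=\varphi(j/n)\,\mathbf e,\qquad1\le j\le n,$$

and let all other entries vanish. Since $h=o(T)$, this pair, once normalised, is admissible in (10) with $\tau=n$ for large $T$.

We have $\boldsymbol S_{ts}=\frac12g_{|t-s|}\boldsymbol\Lambda$ for $t\ne s$. Pairs with $|t-s|\le\eta n$ contribute $O(\eta^{1-\beta}n^{2-\beta})$ to each quadratic form. Convergence of Riemann sums therefore gives

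$$\frac{\langle w^-,w^+\rangle_S}{\|w^-\|\,\|w^+\|}\longrightarrow\frac{\iint\varphi(s)\varphi(t)\,(s+t)^{-\beta}\,ds\,dt}{\iint\varphi(s)\varphi(t)\,|s-t|^{-\beta}\,ds\,dt}.$$

In logarithmic coordinates, the numerator and the denominator are

$$\int_{-b}^b(b-|y|)\big(2\cosh\tfrac y2\big)^{-\beta}dy\qquad\text{and}\qquad\int_{-b}^b(b-|y|)\,\big|2\sinh\tfrac y2\big|^{-\beta}dy.$$

Divide both by $b$, let $b\to\infty$, and substitute $z=e^y$. By the beta integrals and the reflection formula, the ratio tends to

$$\frac{\int_0^\infty z^{\beta/2-1}(1+z)^{-\beta}dz}{2\int_0^1z^{\beta/2-1}(1-z)^{-\beta}dz}=\frac{\Gamma(\beta/2)\,\Gamma(1-\beta/2)}{2\,\Gamma(\beta)\,\Gamma(1-\beta)}=\cos\frac{\pi\beta}2.$$

Thus, $\liminf_T\cos\theta_h\ge\cos(\pi\beta/2)$.

**Proof of (iii).** This is a dynamic version of Pigou's routing example. Take $d=2$, $\boldsymbol\Lambda=\boldsymbol I$, and $\rho_t=(\frac12,\frac12)$. The flows are $u_t=(\frac12+y_t,\frac12-y_t)$ with $|y_t|\le\frac12$. The second venue charges a fee, so that the local cost is $\chi_t(1-2y_t)$ with $\chi_t=1+\frac12\sum_{j=1}^{t-1}g_j$.

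Up to a constant, the own-slice cost (3) is

$$-2\chi_ty+2y^2+2y\sum_{s<t}g_{t-s}y_s.$$

By induction, its minimiser is $y_t=\frac12$ in every slice.

Let $Z=\sum_{t=1}^T\sum_{j=0}^{t-1}g_j$, which is of order $T^{2-\beta}$. Since $2\sum_t\chi_t=Z+T$, a constant deviation $y$ has improvement $(Z+T)y-2Zy^2$. This equals $T/2$ at $y=\frac12$ and exceeds $Z/8$ at $y=\frac14$. The layer therefore earns at most $(4T/Z)\,V^\star$. □

### B.5 Proof of Theorem 4

**Step 1: prediction error.** We follow Kakade et al. (2005). Consider one regime, with reward $f$, observations $\mathbf y$, true means $\mathbf f$, and Gram matrix $\boldsymbol K$. The variational formula for kernel ridge regression gives

$$\mathbf y^\top(\boldsymbol I+\boldsymbol K)^{-1}\mathbf y\le|\mathbf y-\mathbf f|^2+B^2.$$

Hence the log ratio of the true likelihood to the GP marginal likelihood is at most $B^2/2+\gamma_T$, for all inputs and observations.

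The true change points have prior probability at least $T^{-(\ell-1)}/e\ge T^{-\ell}$. The marginal likelihood of the working prior is the product of its predictive densities. Therefore, the log ratio of the true likelihood to this product is at most $\mathcal K_T$. Taking expectations gives

$$\sum_t\mathbb E[\mathrm{KL}_t]\le\mathcal K_T,$$

where $\mathrm{KL}_t$ is the Kullback–Leibler divergence of $\mathcal N(f_t(a_t,\mathbf x_t),1)$ from the predictive law at the chosen action.

Let $e_t(a)=f_t(a,\mathbf x_t)-\hat f_t(a)$. Pinsker's inequality gives

$$|F(f_t(a_t,\mathbf x_t))-P_t(a_t)|\le\sqrt{\mathrm{KL}_t/2},$$

and clipping $P_t(a_t)$ to $[F(-1),F(1)]$ does not increase the left-hand side. Since $F'\ge(2\pi e)^{-1/2}$ on $[-1,1]$, we have $e_t(a_t)^2\le9\,\mathrm{KL}_t$. Thus,

$$\mathbb E\sum_t\sum_a\pi_t(a)\,e_t(a)^2\le9\,\mathcal K_T. \tag{15}$$

**Step 2: regret on charged rewards.** This is the inverse-gap argument of Foster and Rakhlin (2020), with known offsets. Let $m_t(a)=f_t(a,\mathbf x_t)-z_t(a)$, let $a_t^\star$ maximise $m_t$, and set $R=\sum_t\big(m_t(a_t^\star)-m_t(a_t)\big)$.

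We drop the index $t$. The definition of $\pi$ gives $s(a^\star)-\sum_a\pi(a)s(a)=N\varepsilon-\varepsilon/\pi(a^\star)$. Moreover,

$$e(a^\star)\le\frac\varepsilon{\pi(a^\star)}+\frac{\pi(a^\star)e(a^\star)^2}{4\varepsilon},\qquad-\sum_a\pi(a)e(a)\le\varepsilon+\frac1{4\varepsilon}\sum_a\pi(a)e(a)^2.$$

Since $m=s+e$, the conditional expected regret in one slice is at most $2N\varepsilon+\frac1{2\varepsilon}\sum_a\pi(a)e(a)^2$. By (15),

$$\mathbb E[R]\le2NT\varepsilon+\frac{9\,\mathcal K_T}{2\varepsilon}=6\sqrt{NT\mathcal K_T}. \tag{16}$$

**Step 3: comparison with the oracle.** In part (i), $R$ is the regret (4), so the claim follows from (5) and (16).

In part (ii), let $r_t(a)$ be the reward in (7), measured from the default action. Write $\xi_t=\sum_{s<t}\boldsymbol H_{ts}w_s$. Then $m_t(a)$ equals $r_t(a)-\langle\xi_t,w_t(a)\rangle$ up to a term that does not depend on $a$. The latter expression vanishes at the default action, so its maximum is at least $c$ times its value at any action.

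Let $(a_t')$ be an action sequence that attains $V^\star$, with deviations $v$. Then

$$\sum_tr_t(a_t)\ge c\sum_tr_t(a_t')+\langle w-cv,\boldsymbol Hw\rangle-\sum_t\langle w_t-cv_t,\boldsymbol H_{tt}w_t\rangle-R. \tag{17}$$

By (8), the second term on the right is at least $\|w\|^2-c\|v\|^2$.

To bound the diagonal terms, fix $y\in E$ and let $\nu=\max\{\langle y',\boldsymbol Hy\rangle:y'\in E,\ \|y'\|\le1\}$. Optimising over the comparator in (8) gives

$$c\nu^2/4\le\langle y,\boldsymbol Hy\rangle\le\nu\|y\|,$$

so $\nu\le4\|y\|/c$. Apply this to vectors supported on a single slice. It shows that the sum of the diagonal terms in (17) is at most $8\bar\iota/c$. Hence $V(w)\ge cV^\star-R-8\bar\iota/c$, and (16) completes the proof. □

## C Angles in two benchmark models

**Exponential decay.** Let $\boldsymbol S_{ts}=a^{|t-s|}$ with $0<a<1$, and let $\mathbf e_t$ be the coordinate vectors, which have unit impact norm. If $v$ is supported up to $\tau$ and $w$ after $\tau$, then

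$$\langle v,w\rangle_S=a\,\langle v,\mathbf e_\tau\rangle_S\,\langle w,\mathbf e_{\tau+1}\rangle_S\le a\,\|v\|\,\|w\|.$$

Equality holds at $v=\mathbf e_\tau$ and $w=\mathbf e_{\tau+1}$, so $\cos\theta=a$.

**Terminal inventory penalty.** In Example two, $\boldsymbol S$ is proportional to $\boldsymbol I+(\lambda/T)\mathbf 1\mathbf 1^\top$. For vectors with disjoint supports, the inner product depends only on their sums. For a given sum and support, the norm is smallest when the vector is constant. With $x=\tau/T$, the largest squared correlation is therefore

$$\frac{\lambda^2x(1-x)}{1+\lambda+\lambda^2x(1-x)}.$$

It is maximal at $x=1/2$, which gives $\cos\theta=\lambda/(2+\lambda)$.
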